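\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lstar}{\lambda^{\star}}
\newcommand{\tstar}{t^{\star}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Entropy Threshold for Harmonic Cuts\\ That Recover after Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the abstract branch-and-cut model of Kazachkov, Le Bodic, and
Sankaranarayanan, the strength of a cut depends only on how many cuts lie
above it. Suppose that pure branching has exponential rate $\lstar$ and that
the $i$th cut gains $\gamma/i$. Jiang showed that the smallest tree proving a
bound $Z$ then has rate $\lstar/(1+\gamma\lstar)$, attained with root cuts
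alone. We determine how far this law extends in a model where branching
relieves tailing off: the count of earlier cuts is multiplied by $\theta_0$ on
a left child and by $\theta_1$ on a right child.

For harmonic cuts and $\theta_0,\theta_1\in(0,1]$, we find the minimal size up
to a factor polynomial in $Z$. The law survives if and only if the mean of
$\log(1/\theta_i)$, under a distribution determined by the branching gains, is
at most the entropy of that distribution. Beyond this threshold, root cuts
alone lose an exponential factor. In an intermediate regime, minimal trees for
large $Z$ need both local cuts and an exponentially long run of cuts. If
exactly one factor is zero, the logarithm of the minimal size is asymptotic to
$\sqrt{Z\log Z/\gamma}$, and if both are zero, to $\sqrt{2Z\log2/\gamma}$.

Finally, for $\theta_0,\theta_1\in(0,1)$, we construct bounded pure integer
programs with $O(Z)$ variables on which Chv\'atal--Gomory cuts and variable
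branching have the rates of the model. For these two tools, and allowing real
coefficients, any positive rates for pure branching and pure cutting occur
together with any positive branch-and-cut rate smaller than both.

\smallskip\noindent\textbf{Mathematics Subject Classification:} 90C10, 90C11, 90C57
\end{abstract}

\section{Introduction}

Successive rounds of cutting planes tend to improve the bound less and less. A
branch-and-cut (B\&C) method responds to this tailing off by branching, and it
may then resume cutting in the two subproblems~\cite{PR}. Whether such
\emph{local} cuts are worth their cost, or whether all cutting should be done
at the root, remains a practical question for solvers~\cite{BFH}.

Abstract models address questions of this kind by keeping track of bound
improvements alone. Le Bodic and Nemhauser~\cite{LN} introduced such a model
for branching. Kazachkov, Le Bodic, and Sankaranarayanan~\cite{KLS} added
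cuts, and modeled tailing off by harmonically decreasing gains. Han and
Kazachkov~\cite{HK} allow several cut families and general node times. They
prove that root cuts suffice under symmetric branching, and that root cuts
lose at most a constant factor under bounded time functions. For actual
integer programs, Basu, Conforti, Di Summa, and Jiang~\cite{BCDJ1,BCDJ2}
compare B\&C with its two components. They give instances with
polynomial-size B\&C proofs on which both pure methods are exponential.

Our starting point is the work of Jiang~\cite{Jiang}. A B\&C tree consists of
branch nodes with two children, cut nodes with one child, and leaves. The root
has bound $0$. Branching adds $\ell$ to the bound of the left child and $r$ to
that of the right child, with $0<\ell\le r$. The $i$th cut on a path adds
$c_i$. The tree \emph{proves} $Z$ if all leaves have bound at least $Z$, and
its \emph{size} is its number of nodes. Let $\lstar>0$ solve
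$e^{-\lstar\ell}+e^{-\lstar r}=1$, and suppose that
$(c_1+\dots+c_k)/\log k\to\gamma$. Theorem~4.3 of~\cite{Jiang} states that the
minimal size $S^*(Z)$ satisfies
\begin{equation}\label{eq:law}
  \lim_{Z\to\infty}\frac{\log S^*(Z)}{Z}=\frac{\lstar}{1+\gamma\lstar}.
\end{equation}
Moreover, some minimal tree is a \emph{cut-and-branch} tree, meaning that all
its cuts precede the first branch node. Formula~\eqref{eq:law} is an
additivity law. With $S$ nodes, branching proves about $(\log S)/\lstar$,
cutting proves about $\gamma\log S$, and B\&C proves the sum of the two.

In~\cite{KLS,HK,Jiang}, branching has no effect on the strength of later cuts.
We relax this assumption as follows. Every node has a real \emph{age}
$h\ge0$, and the root has age $0$. We are given a nonincreasing function
$c\colon[0,\infty)\to[0,\infty)$ and two factors $\theta_0,\theta_1\in[0,1]$.
\begin{itemize}
\item The child of a cut node of age $h$ gains $c(h)$ and has age $h+1$.
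\item The left child of a branch node of age $h$ gains $\ell$ and has age
$\theta_0h$. The right child gains $r$ and has age $\theta_1h$.
\end{itemize}
From now on $S^*(Z)$ is the minimal size in this model. Cuts are
\emph{harmonic} if $c(h)=\gamma/(1+h)$ with $\gamma>0$. For
$\theta_0=\theta_1=1$ we obtain the earlier model with $c_i=c(i-1)$. The
factors do not affect pure branching trees, pure cutting trees, or
cut-and-branch trees. This leads to the question we study:

\begin{center}\itshape
How much strength can cuts regain from branching before the
law~\eqref{eq:law} fails, and what takes its place?
\end{center}

Section~\ref{sec:contrib} describes the results. Section~\ref{sec:paths}
estimates the bound proved along a path, and Section~\ref{sec:threshold}
derives the threshold for harmonic cuts. Section~\ref{sec:subexp} treats zero
factors and general schedules. Section~\ref{sec:ip} transfers the rates to
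integer programs, and Section~\ref{sec:conclusion} lists open questions.
Logarithms are natural, $z_+=\max\{z,0\}$, and implicit constants depend only
on the parameters of the model.

\section{Contributions}\label{sec:contrib}

First, for harmonic cuts and $\theta_0,\theta_1\in(0,1]$,
Theorem~\ref{thm:rate} shows that $\log S^*(Z)=aZ+O(\log Z)$, where $1/a$ is
the maximum of an explicit concave function on $[0,1]$. By
Theorem~\ref{thm:phases}, the law~\eqref{eq:law} holds if and only if
\begin{equation}\label{eq:criterion}
  p\log\frac1{\theta_0}+(1-p)\log\frac1{\theta_1}
  \le p\log\frac1p+(1-p)\log\frac1{1-p},
  \qquad p=e^{-\lstar\ell}.
\end{equation}
For $\ell=r$ and $\theta_0=\theta_1=\theta$, this says that $\theta\ge1/2$.
When~\eqref{eq:criterion} fails, cut-and-branch trees are exponentially larger
than minimal trees. There are then two regimes. In one, short runs of cuts
throughout the tree attain the optimal rate. In the other, the optimal rate is
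attained by combining such runs with an exponentially long run at the root,
and neither device attains it alone.

Second, we describe what happens outside these hypotheses. For harmonic cuts
with $\theta_0\theta_1=0$, Theorem~\ref{thm:reset} gives $\log S^*(Z)$ with
its leading constant. The growth of $\log S^*(Z)$ under harmonic cuts is thus
determined on the whole square $[0,1]^2$. Theorem~\ref{thm:general}
characterizes the nonincreasing schedules that give subexponential size when
$(\theta_0,\theta_1)\ne(1,1)$. Some of them have sublogarithmic cumulative
strength, so that in the model of~\cite{Jiang} they give no exponential saving
at all.

Third, the rates occur in integer programming. For
$\theta_0,\theta_1\in(0,1)$, Theorem~\ref{thm:ip} gives pure integer programs
with $O(Z)$ variables and $O(Z^2)$ constraints that have the following
properties. The best $k$ Chv\'atal--Gomory cuts at the root prove
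$\gamma\log k+O(1)$ for $k\le e^{Z/\gamma}$. Pure variable branching has rate
$\lstar$. The smallest tree using both tools has rate $a$. A variant in which
cutting and branching duplicate each other's work gives rates
\emph{above}~\eqref{eq:law}. Together the two families realize every positive
B\&C rate below both pure rates (Corollary~\ref{cor:spectrum}). For these
tools, this refines the polynomial versus exponential separation
of~\cite{BCDJ2} to the whole open range of exponential rates. The coefficients
are real in general. For a dense set of rates they are rational with $O(Z)$
bits.

\section{The bound proved along a path}\label{sec:paths}

In this section and the next, cuts are harmonic and
$\theta_0,\theta_1\in(0,1]$. Put $\alpha_i=\log(1/\theta_i)$ and
$\tmin=\min\{\theta_0,\theta_1\}$.

We use one earlier result, \cite[Theorem~3.1]{Jiang}. Let $\ell',r'>0$, and
let $\lambda$ solve $e^{-\lambda\ell'}+e^{-\lambda r'}=1$. The smallest pure
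branching tree with gains $(\ell',r')$ that proves $z>0$ branches exactly at
the nodes with bound below $z$. Its number of leaves $L$ satisfies
\begin{equation}\label{eq:leaves}
  e^{\lambda z}\le L\le e^{\lambda\max\{\ell',r'\}}\,e^{\lambda z}.
\end{equation}

For $t\in[0,1]$, define the \emph{$t$-gains} as
$(\ell+\gamma t\alpha_0,\;r+\gamma t\alpha_1)$. Let $\lambda(t)$ be their
rate, so that
\[
  p(t):=e^{-\lambda(t)(\ell+\gamma t\alpha_0)}
  =1-e^{-\lambda(t)(r+\gamma t\alpha_1)},
\]
and $\lambda(0)=\lstar$. Set
\begin{equation}\label{eq:a}
  G(t)=\gamma(1-t)+\frac1{\lambda(t)},
  \qquad \frac1a=\max_{0\le t\le1}G(t),
\end{equation}
and let $\tstar$ be a maximizer. For $p\in(0,1)$ write
\[
  \bar B(p)=p\ell+(1-p)r,\qquad \bar A(p)=p\alpha_0+(1-p)\alpha_1,
\]
and let $H(p)=-p\log p-(1-p)\log(1-p)$. The \emph{recovery ratio} is
\[
  \chi(t)=\bar A(p(t))/H(p(t)).
\]
The first lemma rests on Shannon's description of the capacity of a channel
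whose symbols have unequal durations~\cite{Shannon}.

\begin{lemma}\label{lem:G}
The function $G$ is concave, and $G'(t)=\gamma(\chi(t)-1)$. For
$p=p(\tstar)$,
\begin{equation}\label{eq:saddle}
  \frac1a=\frac{\bar B(p)+\gamma\max\{H(p),\bar A(p)\}}{H(p)}.
\end{equation}
\end{lemma}

\begin{proof}
The definitions make sense on an open interval containing $[0,1]$, and
$\lambda(t)$ is differentiable there by the implicit function theorem. Gibbs'
inequality gives
\[
  H(p)\le-p\log p(t)-(1-p)\log(1-p(t))
  =\lambda(t)\bigl(\bar B(p)+\gamma t\bar A(p)\bigr),
\]
with equality at $p=p(t)$. Hence
\[
  G(t)=\min_{0<p<1}
  \frac{\bar B(p)+\gamma\bigl((1-t)H(p)+t\bar A(p)\bigr)}{H(p)},
\]
and $p(t)$ attains the minimum. As a minimum of affine functions, $G$ is
concave. The affine function belonging to $p(t)$ is tangent to $G$ at $t$,
which gives the derivative. If $\chi(\tstar)<1$, maximality forces $\tstar=0$.
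If $\chi(\tstar)>1$, it forces $\tstar=1$. In every case
$(1-\tstar)H+\tstar\bar A=\max\{H,\bar A\}$ at $p(\tstar)$, and
\eqref{eq:saddle} follows.
\end{proof}

The \emph{address} of a node is the word over $\{0,1\}$ that lists the
branches above it, with $0$ for left and $1$ for right. The nodes with address
$u$ form a run of $k(u)\ge0$ cut nodes followed by a branch node or a leaf. We
put $k(u)=0$ if $u$ is not an address. Write $u\preceq v$ if $u$ is a prefix
of $v$, and let $v[i]$ be the prefix of length $i$. For a word $u$ with $n_0$
zeros and $n_1$ ones, let
\[
  B(u)=n_0\ell+n_1r,\qquad A(u)=n_0\alpha_0+n_1\alpha_1.
\]
For any function $k$ from words to nonnegative integers, define
\[
  \Gamma_k(v)=\max_{u\preceq v}\bigl(A(u)+\log\max\{1,k(u)\}\bigr),
  \qquad \Psi_k(v)=B(v)+\gamma\,\Gamma_k(v).
\]
Note that $\Psi_k(u)\le\Psi_k(v)$ whenever $u\preceq v$.

\begin{lemma}\label{lem:path}
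A leaf with address $v$ has bound at most
$\Psi_k(v)+\gamma+\gamma\log(|v|+1)$. If all branch nodes above it have age at
least $X>0$, then the cuts above it gain at least
$\gamma A(v)-\gamma|v|/(\tmin X)$ in total.
\end{lemma}

\begin{proof}
Let $\varphi(h)=\sum_{n\ge1}\bigl(\frac1n-\frac1{n+h}\bigr)$. Then
$\varphi(0)=0$ and $\varphi(h+1)-\varphi(h)=1/(1+h)$. Comparing
$\varphi'(h)=\sum_{n\ge1}(n+h)^{-2}$ with integrals gives
$1/(1+h)\le\varphi'(h)\le1/h$. Therefore
\begin{equation}\label{eq:phi}
  \log(1+h)\le\varphi(h)\le1+\log\max\{1,h\},
  \qquad \varphi(h)-\varphi(\theta_ih)\le\alpha_i.
\end{equation}
For $h>0$ we also get
\begin{equation}\label{eq:philower}
  \varphi(h)-\varphi(\theta_ih)\ge\log\frac{1+h}{1+\theta_ih}
  \ge\alpha_i-\frac1{\theta_ih}.
\end{equation}

Let $d=|v|$, and let $h_i$ be the age of the last node with address $v[i]$.
Each cut gains $\gamma$ times the increase it causes in $\varphi$. The cuts
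above the leaf thus gain exactly
\begin{equation}\label{eq:telescope}
  \gamma\varphi(h_d)
  +\gamma\sum_{i=0}^{d-1}
  \bigl(\varphi(h_i)-\varphi(\theta_{v_{i+1}}h_i)\bigr).
\end{equation}
The second claim now follows from~\eqref{eq:philower}. By~\eqref{eq:phi}, the
quantity~\eqref{eq:telescope} is at most
$\gamma+\gamma\log\bigl(e^{A(v)}\max\{1,h_d\}\bigr)$. Since
$e^{A(v)}h_d=\sum_{u\preceq v}k(u)e^{A(u)}$, the argument of this logarithm is
at most $(d+1)e^{\Gamma_k(v)}$. This proves the first claim.
\end{proof}

A tree may concentrate its cuts on the paths where they help most. The next
lemma shows that many paths are poorly served by any allocation. Its proof
uses the classical rotation argument behind the cycle
lemma~\cite{DM,Spitzer}.

\begin{lemma}\label{lem:hard}
For every $S\ge3$ there is an integer $D=O(\log S)$ with the following
property. If $\sum_{|u|=d}k(u)\le S$ for every $d$, then more than $S$ words
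$v$ of length $D$ satisfy
\[
  \Psi_k(v)\le\frac{\log S}{a}+O(\log\log S).
\]
\end{lemma}

\begin{proof}
Let $p=p(\tstar)$, and write $H,\bar A,\bar B$ for the values at $p$. Put
$\kappa=\max\{p/(1-p),(1-p)/p\}$. Let $D$ be the least integer with
$D\ge(\log S)/H$ and
\[
  e^{DH}>2\kappa D(D+1)S.
\]
Then $DH=\log S+O(\log\log S)$.

Let $P(u)$ be the probability of the word $u$ when letters are independent and
equal $0$ with probability $p$. Let $U$ be the set of words of length $D$ with
exactly $\lfloor(D+1)p\rfloor$ zeros. This number is a mode of the binomial
distribution and differs from $pD$ by at most one. Hence $P(U)\ge1/(D+1)$, and
every $v\in U$ satisfies
\[
  P(v)\le\kappa e^{-DH},\qquad A(v)=D\bar A+O(1),\qquad B(v)=D\bar B+O(1).
\]

The function $E(u)=A(u)+\log P(u)$ is a sum over the letters of $u$. On $U$ it
takes a single value $E^*=D(\bar A-H)+O(1)$. Let $W$ consist of the words
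$v\in U$ with $E(u)\le E^*_+$ for all $u\preceq v$. Every $v\in U$ has a
cyclic rotation in $W$. Indeed, subtract $E^*/D$ from the contribution of each
letter, and start the word just after a position where the partial sum is
largest. All partial sums of the rotated word are nonpositive, so its prefixes
satisfy $E(u)\le|u|E^*/D\le E^*_+$. It follows that
$P(W)\ge P(U)/D\ge1/(D(D+1))$.

Call $u$ \emph{heavy} if $k(u)>2D(D+1)^2S\,P(u)$. The heavy words of any one
length have total probability at most $1/(2D(D+1)^2)$. The words of $W$ with
no heavy prefix therefore have total probability at least $1/(2D(D+1))$. By
the choice of $D$, there are more than $S$ of them.

Let $v$ be such a word, and let $u\preceq v$. Then $A(u)\le D\bar A+O(1)$. If
$k(u)\ge1$, then also
\begin{align*}
  A(u)+\log k(u)&\le E(u)+\log S+O(\log(D+1))\\
  &\le D(\bar A-H)_++DH+O(\log(D+1)).
\end{align*}
Thus $\Psi_k(v)\le D\bigl(\bar B+\gamma\max\{H,\bar A\}\bigr)+O(\log(D+1))$.
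By~\eqref{eq:saddle}, the main term equals $DH/a$.
\end{proof}

\section{An entropy threshold for harmonic cuts}\label{sec:threshold}

We first determine the minimal size. The trees in the upper bound have one
long run of cuts at the root and a short run before every branching.

\begin{theorem}\label{thm:rate}
Let cuts be harmonic, let $\theta_0,\theta_1\in(0,1]$, and define $a$
by~\eqref{eq:a}. Then, as $Z\to\infty$,
\[
  \log S^*(Z)=aZ+O(\log Z).
\]
\end{theorem}

\begin{proof}
For the upper bound, put $C=2\gamma/(\ell\tmin)$. Take the smallest pure
branching tree that proves $aZ/\lambda(\tstar)+C$ with the $\tstar$-gains.
By~\eqref{eq:leaves} it has $O(e^{aZ})$ nodes. Its depth is at most
$(Z+C)/\ell+1$, because $a\le\lambda(\tstar)$. Insert $\lceil e^{aZ}\rceil$
cuts at the root and a further $\lceil Z\rceil$ cuts before every branch node.
The resulting tree has size $O(Ze^{aZ})$.

Consider a leaf with address $v$. By~\eqref{eq:phi}, the root run alone gains
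at least $\gamma aZ$. By Lemma~\ref{lem:path} with $X=Z$, the cuts above the
leaf gain at least $\gamma A(v)-C$ when $Z$ is large. Average these two
estimates with weights $1-\tstar$ and $\tstar$. The bound at the leaf is then
at least
\[
  B(v)+\gamma\tstar A(v)-C+(1-\tstar)\gamma aZ
  \ge\frac{aZ}{\lambda(\tstar)}+(1-\tstar)\gamma aZ=Z.
\]

For the lower bound, take a minimal tree and put $S=\max\{3,S^*(Z)\}$. Its cut
counts $k(u)$ satisfy the hypothesis of Lemma~\ref{lem:hard}. The tree has at
most $S$ addresses, so one of the words $v$ supplied by that lemma is not an
address. The longest prefix of $v$ that is an address belongs to a leaf.
Lemma~\ref{lem:path} applied to this leaf gives
\[
  Z\le\Psi_k(v)+\gamma+\gamma\log(D+1)\le\frac{\log S}{a}+O(\log\log S).
\]
The upper bound shows that $\log\log S=O(\log Z)$, which completes the proof.
\end{proof}

The position of the maximizer $\tstar$ divides the parameters into three
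regimes. Condition~\eqref{eq:criterion} is the inequality $\chi(0)\le1$.

\begin{theorem}\label{thm:phases}
Under the hypotheses of Theorem~\ref{thm:rate}, put
$a_0=\lstar/(1+\gamma\lstar)$.
\begin{enumerate}
\item If $\chi(0)\le1$, then $a=a_0$. Some cut-and-branch tree proving $Z$ has
size at most $Z^{O(1)}S^*(Z)$.
\item If $\chi(0)>1>\chi(1)$, then $a<\min\{a_0,\lambda(1)\}$. Every minimal
tree contains a run of $e^{\Omega(Z)}$ consecutive cuts.
\item If $\chi(0)>1$ and $\chi(1)\ge1$, then $a=\lambda(1)<a_0$. Some tree
proving $Z$ whose runs have length $O(Z)$ has size at most $Z^{O(1)}S^*(Z)$.
\end{enumerate}
In the last two cases, every cut-and-branch tree proving $Z$ has size at least
$e^{\Omega(Z)}S^*(Z)$.
\end{theorem}

\begin{proof}
We have $G(0)=1/a_0$ and $G(1)=1/\lambda(1)$. By Lemma~\ref{lem:G}, the point
$0$ maximizes $G$ exactly when $\chi(0)\le1$, and the point $1$ does so
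exactly when $\chi(1)\ge1$. This proves the statements about $a$. In the
construction for Theorem~\ref{thm:rate}, the short runs can be omitted when
$\tstar=0$, and the long run can be omitted when $\tstar=1$. This gives the
trees in the first and third cases. Cut-and-branch trees do not depend on
$\theta_0,\theta_1$. By~\eqref{eq:law} they have size at least
$e^{a_0Z-o(Z)}$, which proves the final statement.

It remains to find the long run in the second case. Take a minimal tree and
let $K=\max\{1,\max_uk(u)\}$, so that $\Gamma_k(v)\le A(v)+\log K$. Every leaf
address $v$ satisfies
\[
  B(v)+\gamma A(v)\ge Z-\gamma\log K-O(\log Z).
\]
This is immediate if $|v|\ge Z/\ell$, and follows from Lemma~\ref{lem:path}
otherwise. Delete the cuts and apply~\eqref{eq:leaves} with the $1$-gains. We
obtain $\log S^*(Z)\ge\lambda(1)(Z-\gamma\log K)-O(\log Z)$. Hence
\[
  \gamma\log K\ge\bigl(1-a/\lambda(1)\bigr)Z-O(\log Z).\qedhere
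\]
\end{proof}

\begin{corollary}\label{cor:sym}
For harmonic cuts with $\ell=r$ and $\theta_0=\theta_1=\theta\in(0,1]$,
\[
  \frac1a=\frac r{\log2}+\gamma\max\Bigl\{1,\log_2\frac1\theta\Bigr\}.
\]
\end{corollary}

\begin{proof}
Here $1/\lambda(t)=r/\log2+\gamma t\log_2(1/\theta)$, so $G$ is affine and is
maximized at an endpoint.
\end{proof}

The intermediate regime requires $(\alpha_0,\alpha_1)$ not to be proportional
to $(\ell,r)$, since otherwise $p(t)$ is constant. For an example, take
$\ell=r=\log5$, $\gamma=1$, $\theta_0=1$, and $\theta_1=1/5$. Then $p(0)=1/2$
and $p(1)=(\sqrt5-1)/2$, which gives $\chi(0)\approx1.16$ and
$\chi(1)\approx0.92$.

\section{Resets and general schedules}\label{sec:subexp}

A branch with factor zero restarts the cut schedule. Harmonic cuts then give
subexponential trees, and the branching gains disappear from the leading term.

\begin{theorem}\label{thm:reset}
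Let cuts be harmonic. As $Z\to\infty$,
\[
  \log S^*(Z)\sim
  \begin{cases}
    \sqrt{2Z\log2/\gamma}&\text{if }\theta_0=\theta_1=0,\\[2pt]
    \sqrt{Z\log Z/\gamma}&\text{if exactly one of $\theta_0,\theta_1$ is zero.}
  \end{cases}
\]
\end{theorem}

\begin{proof}
We use only that both branching gains lie in $[\ell,r]$, so we may assume that
$\theta_1=0$.

\emph{Upper bounds.} For an integer $m\ge2$, let
$I=\lceil\sqrt{2Z/(\gamma\log m)}\,\rceil$. By~\eqref{eq:phi}, runs of lengths
$m^I,m^{I-1},\dots,1$, each started at age zero, gain at least
$\gamma(\log m)I(I+1)/2\ge Z$.

If $\theta_0=0$, take $m=2$ and the complete binary tree of depth $I$. Place
$2^{I-i}$ cuts at every address of length $i$. The size is $O(I2^I)$, as
required.

If $\theta_0>0$, take $m=\lceil\sqrt Z\rceil$ and $n=\lceil Z/\ell\rceil$.
Branch until the address contains $n$ zeros or $I$ ones. Place $m^I$ cuts at
the root, and $m^{I-i}$ cuts at every address whose last letter is its $i$th
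one. Both kinds of leaves have bound at least $Z$. The number of addresses
with $i$ ones and $j\le n$ zeros is at most
\[
  \binom{i+j}{i}\le m^i(1-1/m)^{-j}\le m^ie^{2n/m}.
\]
The size is therefore at most $2(I+1)(n+1)m^Ie^{2n/m}$. Its logarithm is
$I\log m+O(\sqrt Z)\sim\sqrt{Z\log Z/\gamma}$.

\emph{Lower bounds.} Let a tree of size $S=e^\sigma$ prove $Z$. Each step
gains at most $\max\{\gamma,r\}$, so $\sigma\to\infty$ with $Z$. We use a set
of $m$ words, called blocks. If $\theta_0=0$, the blocks are $0$ and $1$, and
$m=2$. Otherwise they are $1,01,\dots,0^{m-1}1$, with
$m=\lceil\sigma/\log\sigma\rceil$. No block is a prefix of another, and the
last letter of each block resets the age.

Concatenate independent uniformly random blocks, and follow the resulting path
to a leaf. \emph{Stage $i$}, for $i\ge0$, starts when $i$ blocks have been
completed. It ends when the next block is completed or a leaf is reached. The
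$m^i$ possible starting words are equally likely, and none is a prefix of
another. Thus stage $i$ is reached with probability at most
$\min\{1,S/m^i\}$, and its number of cuts $k_i$ has mean at most $S/m^i$.

A stage starts at age zero and has at most $m$ branchings, of which only the
last can reset the age. Telescoping as in~\eqref{eq:telescope} and
using~\eqref{eq:phi}, we see that a stage that is reached gains at most
$\gamma\log(1+k_i)+O(m)$. Taking expectations and applying Jensen's inequality
gives
\begin{align*}
  Z&\le\sum_{i\ge0}\Bigl(\gamma\log(1+S/m^i)+O(m)\min\{1,S/m^i\}\Bigr)\\
   &\le\frac{\gamma\sigma^2}{2\log m}
     +O\Bigl(\sigma+\frac{m\sigma}{\log m}\Bigr).
\end{align*}
For $m=2$ this is the desired bound. In the other case it reads
$Z\le(1+o(1))\gamma\sigma^2/(2\log\sigma)$. This first yields
$\log\sigma\ge(\frac12-o(1))\log Z$, and then
$\sigma^2\ge(1-o(1))Z\log Z/\gamma$.
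\end{proof}

For general schedules, any amount of recovery changes the criterion for
subexponential size.

\begin{theorem}\label{thm:general}
Let $c$ be nonincreasing and let $(\theta_0,\theta_1)\ne(1,1)$. If
$\theta_0\theta_1>0$, then $S^*(Z)=e^{o(Z)}$ if and only if
$\sup_h h\,c(h)=\infty$. If $\theta_0\theta_1=0$, then $S^*(Z)=e^{o(Z)}$ if
and only if $\sum_{k\ge0}c(k)=\infty$. In all remaining cases
$S^*(Z)=e^{\Theta(Z)}$.
\end{theorem}

\begin{proof}
Pure branching gives $S^*(Z)\le e^{O(Z)}$. If $\theta_0\theta_1>0$ and
$h\,c(h)$ is bounded, then $c(h)\le\gamma/(1+h)$ for some $\gamma$, and
Theorem~\ref{thm:rate} gives an exponential lower bound. If
$C=\sum_kc(k)<\infty$, then every run gains at most $C$. All leaf addresses
then have length at least $(Z-C)/(r+C)$, and the size is again exponential.

For the converse, let $\theta_i=\tmin<1$ and fix $X>0$. At every address, cut
until the age is at least $X$. Ages stay below $X+1$, and runs have length at
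most $X+1$. The run that follows a letter $i$ has at least $X-\theta_i(X+1)$
cuts, all made at ages below $X$. It gains at least
\[
  \Delta=\bigl((1-\theta_i)X-1\bigr)c(X).
\]
If $\theta_i=0$ and $X$ is an integer, we may instead take
$\Delta=\sum_{k<X}c(k)$. Under the respective hypothesis, $\Delta$ can be made
arbitrarily large. By~\eqref{eq:leaves}, we obtain trees whose exponential
rate is at most that of pure branching with one gain increased by $\Delta$.
This rate tends to zero as $\Delta\to\infty$.
\end{proof}

For example, let $c(h)=j2^{-j^3}$, where $j\ge1$ is the least integer with
$h<2^{j^3}$. Both $\sup_hh\,c(h)$ and $\sum_kc(k)$ are infinite, while the
first $k$ cuts gain only $O((\log k)^{2/3})$. By~\eqref{eq:law}, the rate is
$\lstar$ at $\theta_0=\theta_1=1$. By Theorem~\ref{thm:general}, it is zero at
every other point of $[0,1]^2$. So the stability of~\eqref{eq:law} found in
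Theorem~\ref{thm:phases} does not extend to all schedules covered
by~\cite{Jiang}.

\section{Integer programs with prescribed rates}\label{sec:ip}

We now minimize a linear function over the integer points $z$ of a polytope.
Each node of a B\&C tree carries a relaxation, which at the root is the
polytope itself. A branch node applies a disjunction $z_i\le\tau$ or
$z_i\ge\tau+1$, with $\tau$ an integer. A cut node adds one
\emph{Chv\'atal--Gomory (CG) cut} $\pi\cdot z\le\lfloor b\rfloor$, where $\pi$
is integral and $\pi\cdot z\le b$ is valid for the relaxation at that node.
There is no restriction on the rank or the coefficients of cuts. The tree
proves $Z$ if the objective is at least $Z$ on the relaxation of every leaf.

Fix $0<\ell\le r$, $\gamma>0$, and $\theta_0,\theta_1\in(0,1)$, and keep the
notation of Section~\ref{sec:paths}. For a large target $Z$, set
\begin{gather*}
  \delta=\gamma\log2,\qquad n=\lceil Z/\ell\rceil,\qquad
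  J=\lceil Z/\delta\rceil+2,\\
  M=\bigl\lceil4(2/\tmin)^n+6n(r+1)\bigr\rceil+2^J,
\end{gather*}
and choose $\mu\in\{1,M\}$. The variables are $x\in[0,1]^n$,
$y=(y_0,\dots,y_J)$, and
$\xi=(s,s_1,\dots,s_n,g_1,\dots,g_n,w_1,\dots,w_J)$. All of them lie in
$[-M,M]$. With the constants $s_0=0$ and $g_0=1$, we minimize
$s+\delta\sum_jw_j$ subject to
\begin{align}
  &s_i\ge s_{i-1}+\ell-Mx_i,\quad s_i\ge s_{i-1}+r-M(1-x_i)
    &&(1\le i\le n),\label{eq:s}\\
  &g_i\le\theta_0g_{i-1}+Mx_i,\quad g_i\le\theta_1g_{i-1}+M(1-x_i)
    &&(1\le i\le n),\label{eq:g}\\
  &s\ge s_i,\quad y_j\le2^jg_i
    &&(0\le i\le n),\label{eq:link}\\
  &0\le y_j\le2^{j+1}y_0,\quad y_j\le2^{j+1}(1-y_0),\label{eq:triangle}\\
  &w_j\ge0,\quad w_j\ge1-\mu y_j,\label{eq:w}
\end{align}
where $j$ ranges over $1,\dots,J$. Constraints~\eqref{eq:triangle} are the
classical triangles of large Chv\'atal rank~\cite[Chapter~23]{Schrijver}.
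Triangle $j$ has height $2^j$, and deriving $y_j\le0$ forces $w_j\ge1$. Fixing
$x_1,x_2,\dots$ in order raises $s$ and lowers all the heights.

It remains to specify integrality. Put
\[
  R=2^{n+J+3},\qquad \rho=\frac{\tmin^n}{4n},\qquad
  N=\Bigl\lceil\frac{R+1}{\rho}\Bigr\rceil,\qquad Q=5R(R+NM),
\]
and add a variable $q\in[0,Q]$. The pure integer program $\mathrm{IP}_\mu(Z)$
is the above program written in the integer variables
\[
  z=(x,\;q,\;q\mathbf 1+y,\;q\mathbf 1+N\xi).
\]
The common shift $q$ makes branching on variables other than $x$ ineffective.
This is a version of the familiar weakness of variable branching on long
slanted polytopes; see, e.g.,~\cite{AL}. The integral linear forms in $z$ are
exactly the integral linear forms in $(x,y,q,N\xi)$. There are $O(Z)$
variables and $O(Z^2)$ constraints. If $\ell,r,\delta,\theta_0,\theta_1$ are
rational, then all coefficients are rational with $O(Z)$ bits.

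\begin{theorem}\label{thm:ip}
Let $\theta_0,\theta_1\in(0,1)$. With CG cuts and variable branching, the
programs $\mathrm{IP}_\mu(Z)$ have the following properties as $Z\to\infty$.
\begin{enumerate}
\item For $1\le k\le e^{Z/\gamma}$, the best bound provable with $k$ cuts and
no branching is $\gamma\log k+O(1)$. The smallest pure cutting tree proving
$Z$ has size $\Theta(e^{Z/\gamma})$.
\item The smallest pure branching tree proving $Z$ has size
$\Theta(e^{\lstar Z})$ if $\mu=M$, and $\Theta(e^{\lambda(1)Z})$ if $\mu=1$.
\item For both values of $\mu$, the smallest B\&C tree proving $Z$ has size
$e^{aZ+O(\log Z)}$, with $a$ given by~\eqref{eq:a}.
\end{enumerate}
\end{theorem}

The lower bounds need two lemmas. The first supplies feasible points with room
to move in the coordinates $\xi$.

\begin{lemma}\label{lem:lift}
Let $x\in\{0,\frac12,1\}^n$ have a coordinate equal to $\frac12$, and let $u$
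be the word preceding the first such coordinate. Let $y_0=\frac12$, and let
$0\le y_j\le2^{j-2}e^{-A(u)}$ for $j\ge1$. There is a vector $\xi$, depending
only on $u$ and the numbers $(1-\mu y_j)_+$ for $j\ge1$, with the following
property. Whenever $\|\xi'-\xi\|_\infty\le\rho$, the point $(x,y,\xi')$
satisfies all linear constraints and has objective value at most
\[
  B(u)+\delta\sum_{j\ge1}(1-\mu y_j)_++O(1).
\]
\end{lemma}

\begin{proof}
Take $s=B(u)+2$, $w_j=(1-\mu y_j)_++\rho$, and
\[
  (s_i,g_i)=
  \begin{cases}
    \Bigl(B(u[i])+\frac in,\;\bigl(1-\frac i{2n}\bigr)e^{-A(u[i])}\Bigr),
      &i\le|u|,\\[4pt]
    \bigl(-(n-i)(r+1),\;(2/\tmin)^{n-i}\bigr),&i>|u|.
  \end{cases}
\]
For $i\le|u|$, the constraints in~\eqref{eq:s} and~\eqref{eq:g} whose $M$-term
vanishes have slack $1/n$ and $e^{-A(u[i])}/(2n)$, respectively. Both slacks
are at least $2\rho$. All other constraints in~\eqref{eq:s} and~\eqref{eq:g}
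have slack at least $1$. For $i\le|u|+1$ this holds because their $M$-term is
at least $M/2$. For larger $i$ it holds because $s_i=s_{i-1}+r+1$ and
$\tmin g_{i-1}=2g_i\ge g_i+1$.

Next, $s-s_i\ge1$ and $g_i\ge e^{-A(u)}/2$ for all $i$. The latter gives
$2^jg_i-y_j\ge2^{j-2}e^{-A(u)}\ge2^j\rho$. Constraints~\eqref{eq:w} have slack
at least $\rho$, and $\|\xi\|_\infty\le M-1$. Every constraint therefore
survives the perturbation. The additive error in the objective is at most
$2+\rho+2\delta J\rho=O(1)$.
\end{proof}

The second lemma is the counterpart of Lemma~\ref{lem:path}. It follows
half-integral points through the tree, in the manner of Chv\'atal, Cook, and
Hartmann~\cite{CCH}. The main point is that each cut can be charged to a
single word, which is read off from the signs of its coefficients.

\begin{lemma}\label{lem:survive}
Let $T$ be a B\&C tree for $\mathrm{IP}_\mu(Z)$ with at most $R$ nodes. There
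is a function $k$ such that, for every $d$, the sum $\sum_{|u|=d}k(u)$ is at
most the number of cut nodes, and the following holds. For each
$v\in\{0,1\}^n$ there is a leaf at which every variable $x_i$ fixed by
branching equals $v_i$. Let $u$ be the longest prefix of $v$ whose variables
are all fixed there. If $|u|<n$, the relaxation at this leaf has value at most
$\Psi_k(u)+O(1)$. If moreover $\mu=M$ and $T$ has no cuts, its value is at
most $B(u)+O(1)$.
\end{lemma}

\begin{proof}
\emph{The path.} The tree uses at most $R$ branching thresholds $\tau$. By the
choice of $Q$, some integer $q_0\in[R,Q-R]$ is at distance more than $R+NM+1$
from all of them. Every variable of $z$ other than $x$ is within $NM$ of $q$.
So for each branching on such a variable, all points of the polytope with
$|q-q_0|\le R$ lie on the same side. Follow that side. At a branching on
$x_i$, follow the side containing $v_i$. This defines the leaf.

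Suppose that $d=|u|<n$. Then $x_{d+1}$ is never fixed along the path. If
$\mu=M$ and there are no cuts, apply Lemma~\ref{lem:lift} to the vector $v$
with coordinate $d+1$ replaced by $\frac12$. Take $q=q_0$ and
$y_j=2^{j-2}e^{-A(u)}\ge1/M$ for $j\ge1$. This proves the last claim.

\emph{The function $k$.} Write $\omega=(q,N\xi)$. Every cut has the form
\[
  F:=\pi\cdot x+\sum_{j=0}^J\beta_jy_j+\zeta\cdot\omega\le\lfloor b\rfloor
\]
with integral coefficients, where $F\le b$ is valid at the cut node. Assign to
this node a word $\sigma\in\{0,1\}^n$. If branching has fixed $x_i$ above the
node, let $\sigma_i$ be the value to which it was first fixed. Otherwise let
$\sigma_i=1$ if $\pi_i>0$, and $\sigma_i=0$ if $\pi_i\le0$. For any word $u'$,
let $k(u')$ count the cut nodes of $T$ with $u'\preceq\sigma$. This function
does not depend on $v$, and it counts each cut at most once for each length.

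\emph{Test points.} Put $\eps=(1-\max\{\theta_0,\theta_1\})/3$. Let $j_0$ be
the least integer with $\eps2^{j_0-2}\ge e^{\Gamma_k(u)}$. For $0\le t\le d$,
let $\Lambda_t=2^{j_0-2}e^{-A(u[t])}$. Then
\[
  \max\{1,k(u[t])\}\le\eps\Lambda_t,\qquad
  \Lambda_{t'}\le(1-3\eps)\Lambda_t\quad(t<t'\le d).
\]
For a node $\nu$ on the path, let $m(\nu)$ be the number of cut nodes strictly
above $\nu$. Let $m_t(\nu)$ count those among them with $u[t]\preceq\sigma$.
Define the heights
\[
  \eta_t(\nu)=\lfloor\Lambda_t\rfloor-\tfrac12m_t(\nu).
\]
We have $(1-2\eps)\Lambda_t\le\eta_t(\nu)\le\Lambda_t$, and consequently
\begin{equation}\label{eq:gap}
  \eta_t(\nu)\ge1,\qquad \eta_t(\nu)\ge\eta_{t'}(\nu)+1\quad(t<t'\le d).
\end{equation}

Choose a set $I\subseteq\{1,\dots,d+1\}$ that contains $d+1$ and no index
fixed at $\nu$. Put $t=\min I-1$, and choose $\eta\in\frac12\mathbb Z$ with
$1\le\eta\le\eta_t(\nu)$. Let $x$ equal $\frac12$ on $I$ and agree with $v$
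elsewhere. Let
\[
  y_0=\tfrac12,\qquad y_j=0\quad(1\le j<j_0),\qquad y_j=\eta\quad(j\ge j_0).
\]
Lemma~\ref{lem:lift} applies with the word $u[t]$. Since $\eta\ge1$, the
vector $\xi^t$ it provides depends only on $t$. Put
$\omega^t=(q_0,\lfloor N\xi^t\rfloor)$, and choose an integral $\omega$ with
\[
  \|\omega-\omega^t\|_\infty\le R-m(\nu).
\]
We call every $(x,y,\omega)$ obtained in this way a \emph{test point} of
$\nu$.

\emph{Test points survive.} We claim that the test points of $\nu$ lie in the
relaxation at $\nu$. At the root this follows from Lemma~\ref{lem:lift}, since
$(R+1)/N\le\rho$. Test points of a child are test points of its parent, and by
the choice of the path they satisfy any new branching inequality.

Now let $\nu$ be a cut node, and take a test point of its child, with data
$I,t,\eta,\omega$. On test points of $\nu$, the form $F$ takes values in
$\frac12\mathbb Z$ and is at most $b$. It is thus at most
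$\lfloor b\rfloor+\frac12$ there. So our point satisfies the cut if some test
point of $\nu$ has an $F$-value larger by at least $\frac12$. Put
$\beta=\sum_{j\ge j_0}\beta_j$, which is zero if $j_0>J$. There are four
cases.
\begin{itemize}
\item If $\zeta\ne0$, change one coordinate of $\omega$ by $1$ so as to
increase $F$. The result is a test point of $\nu$.

\item If $\zeta=0$, $\beta\ge1$, and $u[t]\preceq\sigma$, then this cut lowers
$\eta_t$ by $\frac12$. Replacing $\eta$ by $\eta+\frac12$ gives a test point
of $\nu$ and increases $F$ by $\beta/2$.

\item If $\zeta=0$, $\beta\ge1$, and $u[t]\not\preceq\sigma$, choose $i\le t$
with $\sigma_i\ne v_i$. Then $x_i$ is not fixed at $\nu$, and moving it from
$v_i$ to $\frac12$ does not decrease $\pi\cdot x$. By~\eqref{eq:gap}, the data
$I\cup\{i\}$, $i-1$, $\eta+\frac12$, $\omega^{i-1}$ define a test point of
$\nu$. Its $F$-value is larger by at least $\beta/2$.

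\item If $\zeta=0$ and $\beta\le0$, replacing $\eta$ by $0$ does not decrease
$F$. The new value is the average of $F$ over all roundings of $y_0$ and
$(x_i)_{i\in I}$ to $0$ or $1$. Each rounding extends to a feasible integer
point, by taking $q=q_0$, $g_i=0$, $s_i=i\lceil r\rceil$, $s=n\lceil r\rceil$,
and $w_j=1$. These points satisfy the branching inequalities above $\nu$, and
hence all cuts down to and including the one at $\nu$. The average is
therefore at most $\lfloor b\rfloor$.
\end{itemize}
This proves the claim. At the leaf, take $I=\{d+1\}$, $\eta=1$, and
$\omega=\omega^d$. By Lemma~\ref{lem:lift}, this test point has value at most
$B(u)+\delta j_0+O(1)=\Psi_k(u)+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
We start with the constructions. Suppose that $y_j\le m$ is valid at a node,
where $j\ge1$ and $m\ge1$ is an integer. By~\eqref{eq:triangle}, both
$y_j-y_0$ and $y_j-(1-y_0)$ are at most $(1-2^{-j-1})m<m$. Hence
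$y_j-y_0\le m-1$ and $y_j+y_0\le m$ are CG cuts. Their average yields the
third cut $y_j\le m-1$. So if $y_j\le h$ is valid and $h\ge0$, then
$1+3\lfloor h\rfloor$ cuts give $y_j\le0$ and $w_j\ge1$. We say that they
\emph{close} triangle $j$. At the root, triangles $1,\dots,j$ can be closed
with at most $7\cdot2^j$ cuts, which proves the bound $\delta j$. This gives
the trees needed for the first statement.

If $x_1,\dots,x_{|u|}$ are fixed to a word $u$, then
\eqref{eq:s}--\eqref{eq:link} imply
\[
  s\ge B(u),\qquad y_j\le2^je^{-A(u)}\quad(j\ge1).
\]
The value is therefore at least $B(u)$. In particular, a path can always stop
at depth $n$. If $\mu=1$, sum the inequalities $w_j\ge1-2^je^{-A(u)}$ over
$j\le\min\{J,A(u)/\log2\}$. This shows that the value is at least
$\min\{Z,B(u)+\gamma A(u)-3\delta\}$. Branching on $x_1,x_2,\dots$ in order
and using~\eqref{eq:leaves} gives the upper bounds in the second statement.

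For the third statement, close the triangles
$j\le\min\{J,\lceil aZ/\log2\rceil\}$ at the root, using $O(e^{aZ})$ cuts.
Then branch in order until $|u|=n$ or
\[
  B(u)+\gamma\tstar A(u)\ge aZ/\lambda(\tstar)+\delta.
\]
At each resulting node, close every triangle with $2^je^{-A(u)}<1$ by a single
cut. The size is $O(Ze^{aZ})$, and the value at a leaf is at least
\[
  B(u)+\min\bigl\{Z,\;\max\{\gamma aZ,\;\gamma A(u)-\delta\}\bigr\}.
\]
Bounding the maximum below by the average with weights $1-\tstar$ and $\tstar$
shows that this is at least $Z$.

We turn to the lower bounds. Pure cutting needs at most $2^{J+3}$ nodes and
pure branching at most $2^{n+1}$. Hence it suffices to consider trees with at
most $R$ nodes, and Lemma~\ref{lem:survive} applies. In a tree with $k\ge1$
cuts and no branching, $u$ is the empty word, so the value is at most
$\gamma\log k+O(1)$. This completes the first statement.

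Consider a pure branching tree proving $Z$, with $\mu=M$. For some constant
$C\ge0$, every leaf given by Lemma~\ref{lem:survive} has $B(u)\ge Z-C$. Take
the leaf addresses of the smallest abstract pure branching tree that proves
$Z-C$, and pad each with zeros to length $n$. Each address is a prefix of the
corresponding word $u$, since its proper prefixes have $B<Z-C$. Different
addresses thus lead to different leaves, and~\eqref{eq:leaves} gives at least
$e^{\lstar(Z-C)}$ leaves. For $\mu=1$, use the same argument with
$\Psi_0=B+\gamma A$ and the $1$-gains.

Finally, let a B\&C tree with at most $S$ nodes prove $Z$, where $3\le S\le R$.
Apply Lemma~\ref{lem:hard} to the function $k$ of Lemma~\ref{lem:survive}. We
obtain more than $S$ words $v$ of a common length $D$. Suppose that
$Z>(\log S)/a+C'\log\log S$ for a sufficiently large constant $C'$. Then each
of these words has $\ell D\le\Psi_k(v)<Z$, so $D<n$. Pad $v$ with zeros and
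consider its leaf. If the fixed prefix there were shorter than $D$, the leaf
would have value at most $\Psi_k(v)+O(1)<Z$. So the leaf fixes $x_1,\dots,x_D$
to $v$. This produces more than $S$ distinct leaves, a contradiction. Hence
$\log S\ge aZ-O(\log Z)$.
\end{proof}

For $\mu=M$, the two pure methods behave as in the harmonic model
of~\cite{Jiang}. The B\&C rate of these programs obeys~\eqref{eq:law} exactly
when~\eqref{eq:criterion} holds. Using $\mu=1$ as well, we can prescribe all
three rates.

\begin{corollary}\label{cor:spectrum}
Let $\lambda,\gamma>0$ and $0<a<\min\{\lambda,1/\gamma\}$. There are bounded
pure integer programs with real coefficients, $O(Z)$ variables, and $O(Z^2)$
constraints with the following property. The smallest proofs of the bound $Z$
by variable branching, by CG cuts, and by both together have respective sizes
\[
  \Theta(e^{\lambda Z}),\qquad\Theta(e^{Z/\gamma}),\qquad e^{aZ+O(\log Z)}.
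\]
For a dense set of such triples $(\lambda,\gamma,a)$, the coefficients can be
taken rational with $O(Z)$ bits.
\end{corollary}

\begin{proof}
Take $\ell=r=b\log2$ and $\theta_0=\theta_1=2^{-\chi}$, with $b,\chi>0$. Then
$1/\lstar=b$ and $1/\lambda(1)=b+\gamma\chi$. By Corollary~\ref{cor:sym}, the
reciprocal of the B\&C rate is $b+\gamma\max\{1,\chi\}$. Put
$\Delta=(1/a-1/\lambda)/\gamma>0$. If $\Delta\ge1$, apply
Theorem~\ref{thm:ip} with $\mu=M$, $b=1/\lambda$, and $\chi=\Delta$. If
$\Delta<1$, apply it with $\mu=1$, $b=1/a-\gamma$, and $\chi=1-\Delta$. The
three rates depend continuously on $(r,\delta,\theta_0)$, so rational values
of these parameters give a dense set of triples.
\end{proof}

The B\&C rate never exceeds either pure rate. The range in
Corollary~\ref{cor:spectrum} is therefore complete up to its boundary.

\section{Concluding remarks}\label{sec:conclusion}

For harmonic cuts, the additive law~\eqref{eq:law} tolerates proportional
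recovery up to the entropy threshold~\eqref{eq:criterion}, and no further.
Past that threshold, local cuts save an exponential factor. For CG cuts and
variable branching, the law is attained by explicit integer programs, but in
general it is neither an upper nor a lower bound on the B\&C rate.

The results leave several questions. Theorem~\ref{thm:rate} does not identify
the polynomial factor in $S^*(Z)$, and it counts nodes rather than processing
time. Proportional recovery is a modeling assumption that we have not tested
on solver data. Theorem~\ref{thm:ip} concerns sizes only, and makes no claim
about where CG cuts must be placed. It also depends on the choice of tools,
since the single general disjunction $y_0\le0$ or $y_0\ge1$ proves the target.
It would be interesting to know which triples of rates occur for split cuts
and general disjunctions, and which occur for $0/1$ programs of polynomial
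size.

\begin{thebibliography}{99}

\bibitem{AL} K.~Aardal and A.~K. Lenstra.
Hard equality constrained integer knapsacks.
\emph{Mathematics of Operations Research}, 29(3):724--738, 2004.

\bibitem{BCDJ1} A.~Basu, M.~Conforti, M.~Di~Summa, and H.~Jiang.
Complexity of branch-and-bound and cutting planes in mixed-integer
optimization. \emph{Mathematical Programming}, 198(1):787--810, 2023.

\bibitem{BCDJ2} A.~Basu, M.~Conforti, M.~Di~Summa, and H.~Jiang.
Complexity of branch-and-bound and cutting planes in mixed-integer
optimization---II. \emph{Combinatorica}, 42(Suppl.~1):971--996, 2022.

\bibitem{BFH} T.~Berthold, M.~Francobaldi, and G.~Hendel.
Learning to use local cuts.
\emph{Mathematical Programming Computation}, 17(3):437--450, 2025.

\bibitem{CCH} V.~Chv\'atal, W.~Cook, and M.~Hartmann.
On cutting-plane proofs in combinatorial optimization.
\emph{Linear Algebra and its Applications}, 114/115:455--499, 1989.

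\bibitem{DM} A.~Dvoretzky and T.~Motzkin.
A problem of arrangements.
\emph{Duke Mathematical Journal}, 14:305--313, 1947.

\bibitem{HK} B.~Han and A.~M. Kazachkov.
The strength of root cuts in an extended abstract branch-and-cut model.
arXiv:2610.31774, 2026. Preliminary version in IPCO 2026.

\bibitem{Jiang} H.~Jiang.
Sharp logarithmic thresholds for cut schedules in an abstract branch-and-cut
model. arXiv:2607.06343, 2026.

\bibitem{KLS} A.~M. Kazachkov, P.~Le~Bodic, and S.~Sankaranarayanan.
An abstract model for branch and cut.
\emph{Mathematical Programming}, 206(1):175--202, 2024.

\bibitem{LN} P.~Le~Bodic and G.~Nemhauser.
An abstract model for branching and its application to mixed integer
programming. \emph{Mathematical Programming}, 166(1):369--405, 2017.

\bibitem{PR} M.~Padberg and G.~Rinaldi.
A branch-and-cut algorithm for the resolution of large-scale symmetric
traveling salesman problems. \emph{SIAM Review}, 33(1):60--100, 1991.

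\bibitem{Schrijver} A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Shannon} C.~E. Shannon.
A mathematical theory of communication.
\emph{Bell System Technical Journal}, 27:379--423, 1948.

\bibitem{Spitzer} F.~Spitzer.
A combinatorial lemma and its application to probability theory.
\emph{Transactions of the American Mathematical Society}, 82:323--339, 1956.

\end{thebibliography}

\end{document}
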